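\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumptions}[theorem]{Assumptions}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{notation*}{Notation}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\ve}{\varepsilon}
\newcommand{\hm}{\widehat m}
\newcommand{\ps}{\pi^\sharp}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}

\title{The sign and size of the spread bias\\ in market making with hidden volume}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Campi and Zabaljauregui studied an Avellaneda--Stoikov market maker whose order intensities depend on a hidden Markov chain. They concluded from numerical experiments that regime uncertainty widens her spreads. We determine the sign and the range of this bias when, as in their experiments, inventory and spreads are bounded and the regime multiplies both intensities by a common factor in $[1,m]$. The optimal spreads contain a nonnegative learning discount. For exponential intensities, and away from the spread constraints, the margin on a round trip therefore never exceeds its full information value, which reverses the reported sign. With absolute risk aversion $\gamma>0$ the discount is at most $(\log m)/\gamma$. Examples with three regimes show that this constant cannot be improved for any $\gamma$ and $m$. Under risk neutrality there is no bound in terms of $m$. Finally, for a risk-neutral market maker with a constant hidden regime, exponential intensities and a quadratic liquidation cost, we find the discount in closed form in a limit of large inventory and long horizon. In this limit the optimal bid can exceed the optimal ask if and only if $m>m_0\approx19.84$.
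\end{abstract}

\section*{Introduction}

A market maker (MM) earns a margin on every order that hits her quotes, and pays for the inventory that these orders leave her with. In the framework of Avellaneda and Stoikov \cite{AS}, she balances the two by choosing her spreads around a reference price, with orders arriving at a rate that decreases in the spread. When this rate is known and exponential, the problem with bounded inventory was solved by Gu\'eant, Lehalle and Fernandez-Tapia \cite{GLFT}.

Campi and Zabaljauregui \cite{CZ} let the rates depend on a Markov chain that the MM cannot observe, and characterize her value function as the viscosity solution of a Hamilton--Jacobi--Bellman (HJB) equation. Their main economic conclusion comes from a numerical example in which two regimes differ only in trading volume. They find that the partially informed MM quotes wider spreads than the fully informed one, by $6\%$ to $30\%$ at an intermediate belief, and they read the difference as compensation for regime risk. The same conclusion appears in \cite{Z}.

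We ask whether this finding can be turned into a theorem, and how large the bias can be. Two things stand in the way of a direct computation:
\begin{itemize}
\item The value function is not known to be differentiable, while the spreads depend on its derivative in the belief.
\item The spreads govern how fast the MM learns, and this destroys the linearization used in \cite{GLFT}.
\end{itemize}
We work throughout with bounded inventory and spreads, and with regimes that multiply both intensities by a common factor in $[1,m]$. This class contains the example of \cite{CZ}.

First, we settle the sign (Section \ref{s:sign}). The MM values an order at its effect on her inventory plus a \emph{learning discount} $B\geq0$. If her absolute risk aversion $\gamma$ is positive, then $B\leq(\log m)/\gamma$, whatever the horizon, the chain, the costs and the shape of the intensities. For exponential intensities and non-binding spread constraints, it follows that the margin on a round trip is never larger than under full information. The widening reported in \cite{CZ} thus cannot occur in their model. We locate an extra factor of two in the equations given for their experiments.

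Secondly, we show that the bound is exact (Section \ref{s:sharp}). For every $\gamma>0$ and $m>1$ we construct markets with three regimes, a constant generator and exponential intensities in which $B$ is arbitrarily close to $(\log m)/\gamma$. Both spreads then lie below the full information spreads \emph{of every regime} by nearly this amount. These markets have steep intensities and a non-convex liquidation cost. For $\gamma=0$ and any $m>1$, three regimes with a time-dependent generator and a quadratic cost make $B$ arbitrarily large. Both spreads then fall to their lower constraint, however negative it is, while the full information spreads stay near their value without inventory costs.

Finally, we compute the bias explicitly (Section \ref{s:formula}). We take a risk-neutral MM, a constant hidden regime, exponential intensities and a quadratic liquidation cost, and let the inventory and the horizon grow together. The relative narrowing of the bid-ask spread has a closed form, whose supremum is the logarithm of Specht's ratio of $m$. For the value $m=5$ used in \cite{CZ} this is $31\%$. For $m>m_0\approx19.84$ the optimal quotes can cross, already with two regimes.

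The mechanism behind $B\geq0$ is classical: information has nonnegative value because the value function is convex in the belief. The same convexity gap appears in the Poisson bandits of Keller and Rady \cite{KR}. Sellers who learn an arrival rate from their own sales are studied in \cite{AC,FVR,MV}. Those models have one trading side, and hence no round trip or bid-ask spread. Leach and Madhavan \cite{LM} study dealers who experiment in order to learn the value of the asset. Later work on market making with latent factors includes filtering from prices \cite{BMS} and reinforcement learning under regime switching \cite{ML}. We know of no earlier result giving the sharp bound, the extremal examples or the limiting formula. Our proofs borrow the linearization of \cite{GLFT} and the fluid bound of Gallego and van Ryzin \cite{GvR}.

\section{Setting and main assumptions}
\label{s:model}

\subsection{Description of the model}

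We use the weak formulation of \cite[Sect.~1]{CZ}, and cite that paper by its arXiv numbering. The reference price follows $dS_t=\mu\,dt+\sigma\,dW_t$ on $[0,T]$. The MM bids $S_t-\delta^-_t$ and asks $S_t+\delta^+_t$, with spreads in a compact interval $I=[\delta_*,\delta^*]$. The processes $N^-$ and $N^+$ count her purchases and sales. Her inventory $N$ stays in $\{-N^*,\dots,N^*\}$, where $1\leq N^*<\infty$. The regime $Y$ is a Markov chain on $\{1,\dots,k\}$ whose generator $Q_t=(q^{ij}_t)$ is continuous in time. A strategy $\alpha=(\delta^-,\delta^+)$ is predictable for the filtration of $(N,W)$. Under \emph{full information} it may also depend on $Y$.

\begin{assumptions}[\textbf{Hidden volume}]
\label{a:volume}
The intensity of $N^\pm$ is $m_{Y_{t^-}}\varphi^\pm(\delta^\pm_t)\one^\pm_t$, where $\one^\pm_t=\one_{\{\mp N_{t^-}<N^*\}}$. The functions $\varphi^\pm$ are continuous, positive and decreasing, and the volumes satisfy $1\leq m_i\leq m$.
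\end{assumptions}

Starting at time $t$, the MM's running and final gains are
\[
G_u=\int_t^u\Big(\delta^-\,dN^-+\delta^+\,dN^++N\,dS-\tfrac12\sigma^2\zeta N^2\,dr\Big),\qquad G=G_T-\ell(N_T).
\]
Here $\zeta\geq0$, and the liquidation cost $\ell$ vanishes at $0$ and increases away from $0$ on both sides. Her utility is $U_\gamma(x)=(1-e^{-\gamma x})/\gamma$ for $\gamma>0$, and $U_0(x)=x$.

\begin{notation*}
We write $\Delta$ for the probability simplex in $\mathbb R^k$ and $\Delta^\circ$ for its relative interior. For $\pi\in\Delta$ we set
\[
\hm(\pi)=\sum_im_i\pi_i,\qquad \ps_i=\frac{m_i\pi_i}{\hm(\pi)}.
\]
The symbol $\sum_\pm$ denotes a sum over the active sides, i.e., those with $\one^\pm=1$.
\end{notation*}

Let $\Pi$ be the conditional law of $Y$ given the observations. By \cite[Props.~2.1.1 and 2.1.2]{CZ}, the observable intensity of an active side is $\hm(\Pi_{t^-})\varphi^\pm(\delta_t^\pm)$, the filter jumps to $\Pi^\sharp_{t^-}$ at every order, and between orders
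\begin{equation}
\label{filter}
\dot\Pi=Q^\top\Pi-\hm(\Pi)\sum_\pm\varphi^\pm(\delta^\pm)\,(\Pi^\sharp-\Pi).
\end{equation}

\subsection{Value function and optimal spreads}

Let $\E^\alpha_i$ be the expectation under the strategy $\alpha$ when $N_t=n$ and $Y_t=i$. The value function and its certainty equivalent are
\begin{equation}
\label{value}
\Psi(t,n,\pi)=\sup_\alpha\sum_i\pi_i\,\E^\alpha_i[U_\gamma(G)],\qquad \Theta=U_\gamma^{-1}\circ\Psi .
\end{equation}
Thus $\Theta$ is the reduced value function of \cite{CZ}. We write $\Theta_i(t,n)$ for its full information counterpart.

By (\ref{value}), $\Psi$ is convex in $\pi$. We call $z\in\mathbb R^k$ a \emph{tangent} at $(t,n,\pi)$ if
\[
z\cdot\pi=\Psi(t,n,\pi)\quad\text{and}\quad z\cdot\pi'\leq\Psi(t,n,\pi')\ \text{ for all }\pi'\in\Delta .
\]
Tangents exist for every $\pi\in\Delta^\circ$. We will repeatedly use \emph{convergence of tangents} \cite[Thm.~24.5]{R}: if finite convex functions converge pointwise to a finite limit on an open convex set, then their subgradients at a given point are bounded, and every limit point is a subgradient of the limit.

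By \cite[Thm.~3.1.4]{CZ}, $\Theta$ is a continuous viscosity solution of its HJB equation. At a point where $\Psi$ is differentiable, with tangent $z$, this equation reads
\begin{equation}
\label{HJB}
0=\Psi_t+\big(\mu n-\tfrac12\sigma^2(\gamma+\zeta)n^2\big)(1-\gamma\Psi)+z\cdot Q_t^\top\pi+\hm(\pi)\sum_\pm\max_{\delta\in I}h^\pm(\delta,z),
\end{equation}
where
\[
h^\pm(\delta,z)=\varphi^\pm(\delta)\Big(U_\gamma\big(\delta+\Theta(t,n\mp1,\ps)\big)-z\cdot\ps\Big).
\]
The term $-z\cdot\ps$ combines the $-\Psi$ coming from a jump with the $-z\cdot(\ps-\pi)$ coming from (\ref{filter}).

We call $\delta^\pm$ \emph{optimal spreads} at $(t,n,\pi)$ if they maximize $h^\pm(\cdot,z)$ for some tangent $z$. At points of differentiability these are the spreads proposed in \cite[Sect.~3]{CZ}. The next result justifies the name without any smoothness. Define the gap
\[
\Gamma(t,n,\pi,\delta^-,\delta^+)=\min_{z\text{ tangent}}\ \hm(\pi)\sum_\pm\Big(\max_Ih^\pm(\cdot,z)-h^\pm(\delta^\pm,z)\Big).
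\]
It is nonnegative and lower semicontinuous, and it vanishes exactly at the optimal spreads.

\begin{proposition}
\label{p:loss}
Every strategy $\alpha$ started from $(t,n,\pi)$, with $\pi\in\Delta^\circ$, satisfies
\[
\Psi(t,n,\pi)-\E^\alpha[U_\gamma(G)]\ \geq\ \E^\alpha\int_t^Te^{-\gamma G_u}\,\Gamma(u,N_u,\Pi_u,\alpha_u)\,du .
\]
In particular, a strategy attaining (\ref{value}) quotes optimal spreads $du\otimes d\Prob$-almost everywhere.
\end{proposition}

\begin{proof}
See Appendix \ref{appendix}.
\end{proof}

We do not need the supremum in (\ref{value}) to be attained. All the results below hold for every choice of tangent. By upper semicontinuity of the set of tangents, a strict bound on the optimal spreads at one state also holds at nearby times and beliefs.

\section{The learning discount}
\label{s:sign}

Under full information, the optimal spreads maximize
\begin{equation}
\label{rule}
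\delta\mapsto\varphi^\pm(\delta)\,U_\gamma(\delta+d^\pm)
\end{equation}
with $d^\pm=\Theta_i(t,n\mp1)-\Theta_i(t,n)$ \cite[Thm.~4.4.1]{CZ}. Under partial information, the identity $U_\gamma(x)-U_\gamma(x')=e^{-\gamma x'}U_\gamma(x-x')$ shows that they maximize the same function, with
\begin{equation}
\label{discount}
d^\pm=\Theta(t,n\mp1,\ps)-\Theta(t,n,\ps)+B,\qquad B:=\Theta(t,n,\ps)-U_\gamma^{-1}(z\cdot\ps).
\end{equation}
The first difference is the value of the change in inventory, at the belief that the MM will hold after the order. The \emph{learning discount} $B$ is the same on both sides. It measures what she gains by adapting her plan to the new belief.

\begin{theorem}
\label{t:sign}
Under Assumptions \ref{a:volume}, the following hold at every $(t,n,\pi)$ with $\pi\in\Delta^\circ$, and for every tangent $z$.
\begin{enumerate}
\item[(i)] $B\geq0$, with equality if and only if $\Psi(t,n,\pi')=z\cdot\pi'$ on the segment from $\pi$ to $\ps$.
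\item[(ii)] If $\gamma>0$, then $B\leq(\log m)/\gamma$.
\item[(iii)] The smallest and largest maximizers of (\ref{rule}) are nonincreasing in $d^\pm$. Hence the discount can only lower the spreads.
\end{enumerate}
\end{theorem}

\begin{proof}
The function $\pi'\mapsto\Psi(t,n,\pi')-z\cdot\pi'$ is convex, nonnegative and zero at $\pi$. This gives (i).

For (ii), testing the tangent at the vertices of $\Delta$ gives $1-\gamma z_i>0$. Since $\ps_i\leq m\pi_i/\hm(\pi)$,
\[
1-\gamma z\cdot\ps\leq\frac m{\hm(\pi)}\sum_i\pi_i(1-\gamma z_i)=\frac m{\hm(\pi)}\,e^{-\gamma\Theta(t,n,\pi)}.
\]
Since $\ps_i\geq\pi_i/\hm(\pi)$,
\[
e^{-\gamma\Theta(t,n,\ps)}=\inf_\alpha\sum_i\ps_i\,\E^\alpha_i[e^{-\gamma G}]\geq\frac1{\hm(\pi)}\,e^{-\gamma\Theta(t,n,\pi)}.
\]
The ratio of the two left-hand sides is $e^{\gamma B}$.

For (iii), multiply (\ref{rule}) by $e^{\gamma d^\pm}$ to obtain $\varphi^\pm(\delta)\big(U_\gamma(\delta)-U_\gamma(-d^\pm)\big)$. If $\delta<\delta'$, the value at $\delta$ minus the value at $\delta'$ is nondecreasing in $d^\pm$, because $\varphi^\pm(\delta)\geq\varphi^\pm(\delta')$.
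\end{proof}

If $\varphi^\pm(\delta)=a^\pm e^{-b\delta}$, the maximizer of (\ref{rule}) is the point of $I$ closest to $\delta_0-d^\pm$, where
\[
\delta_0=\frac1\gamma\log\Big(1+\frac\gamma b\Big)\ \text{ if }\gamma>0,\qquad \delta_0=\frac1b\ \text{ if }\gamma=0 .
\]
We call $\delta^-(t,n)+\delta^+(t,n+1)$ the \emph{round-trip margin}. The inventory terms in (\ref{discount}) cancel in this sum, which gives the following.

\begin{corollary}
\label{c:roundtrip}
Let $\varphi^\pm(\delta)=a^\pm e^{-b\delta}$, and suppose that the spreads involved are interior to $I$. Under full information the round-trip margin equals $2\delta_0$ in every regime. Under partial information,
\[
\delta^-(t,n,\pi)+\delta^+(t,n+1,\pi)=2\delta_0-B(t,n,\pi)-B(t,n+1,\pi)\leq2\delta_0 .
\]
If $\gamma>0$, it is at least $2\delta_0-2(\log m)/\gamma$.
\end{corollary}

A single spread may move either way, since the inventory term changes too. However, summing over $n$ shows that when no constraint binds, the average of all $4N^*$ spreads is at most its full information value $\delta_0$.

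\begin{remark}[\textbf{The experiments of \cite{CZ}}]
In a symmetric market with $\gamma=0$, the corollary gives $\delta^+(t,n,\pi)+\delta^+(t,1-n,\pi)\leq2/b$. In \cite[Sect.~5.1]{CZ}, the equality that holds under full information is reported to break upwards for every $0<\pi<1$.

Here is a likely cause. With volumes $1$ and $m$, let $\pi$ denote the probability of the low one, and let $w=(m-1)\pi(1-\pi)$. Then $\ps=\pi/\hm$ and $\pi-\ps=w/\hm$, so (\ref{discount}) gives
\[
\delta^\pm=\frac1b-\frac w{\hm}\,\Theta_\pi(t,n,\pi)-\big(\Theta(t,n\mp1,\pi/\hm)-\Theta(t,n,\pi)\big).
\]
The first two displays of \cite[Sect.~5]{CZ} have $2\Theta_\pi$ in place of $\Theta_\pi$. One can test the two versions on a risk-neutral MM with no drift, costs or inventory limit. Her optimal spread is $1/b$ in all regimes and her value is affine in $\pi$, and only the formula above returns $1/b$. The extra term is positive when $\Theta_\pi<0$, which matches the reported widening. The general HJB equation of \cite[Sect.~3]{CZ} is not affected.
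\end{remark}

\section{How large the discount can be}
\label{s:sharp}

From now on $\mu=\sigma=0$ and $\varphi^\pm(\delta)=\varphi(\delta)=ae^{-b\delta}$.

\begin{notation*}
We set $\vartheta=b/(b+\gamma)=e^{-\gamma\delta_0}$, $c=a\vartheta e^{-b\delta_0}$ and $g=e^{-b\ell}$. For a function $f$ of the inventory, $Af(n)=\sum_\pm f(n\mp1)$. The number of orders and the \emph{exposure} up to time $t$ are
\[
J_t=N^-_t+N^+_t,\qquad X_t=\int_0^t\sum_\pm\varphi(\delta^\pm_r)\,dr .
\]
\end{notation*}

\subsection{Deterministic volume}

Suppose first that the volume is a known piecewise constant function $\mathsf m(t)\in[1,m]$, and that $Ag\leq Cg$ for a constant $C$. As in \cite{GLFT}, the full information equation becomes linear in $e^{b\Theta}$. Its solution and the optimal spreads are
\begin{equation}
\label{linear}
e^{b\Theta(t,\cdot)}=\psi_s:=e^{sA}g,\qquad s=c\int_t^T\mathsf m(r)\,dr,\qquad \delta^\pm=\delta_0-\frac1b\log\frac{\psi_s(n\mp1)}{\psi_s(n)} .
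\end{equation}
Since $A$ preserves positivity, the functions $A^jg$ and $\psi_s$ inherit the inequality $Af\leq Cf$. Their values at neighbouring inventories therefore have ratios in $[1/C,C]$. So (\ref{linear}) is valid whenever $I$ contains $\delta_0\pm(\log C)/b$.

We will twice use the following family of quadratic costs, with parameters $\lambda,\nu>0$:
\begin{equation}
\label{quadratic}
n_T=\lfloor\nu T\rfloor,\qquad N^*=2n_T,\qquad \ell(n)=\frac{\lambda n^2}{bT}.
\end{equation}
For it we can take $C=2e^{4\lambda\nu}$ for all $T$. Given $\bar m>0$, let $y(\bar m)\in(0,2\lambda\nu)$ be the unique root of
\begin{equation}
\label{root}
\frac y{2\lambda}+2c\,\bar m\sinh y=\nu .
\end{equation}

\begin{lemma}
\label{l:quadratic}
Under (\ref{quadratic}), if $s_T=c\bar mT+O(1)$ as $T\to\infty$, then $\psi_{s_T}(n_T+l)/\psi_{s_T}(n_T)\to e^{-l\,y(\bar m)}$ for every $l\in\mathbb Z$.
\end{lemma}

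The next lemma allows us to add a short-lived regime to a market.

\begin{lemma}
\label{l:approx}
Fix all the data except the chain. Consider a sequence of chains, started in a fixed state, such that $\E\int_0^T|m_{Y_t}-\mathsf m(t)|\,dt\to0$. Then $\E^\alpha[U_\gamma(G)]$ converges to its value under the volume $\mathsf m$, uniformly in the strategy and the initial inventory. The full information values converge as well.
\end{lemma}

Both lemmas are proved in Appendix \ref{appendix}.

\subsection{The risk averse case}

Let $\gamma>0$ and $\beta=b/\gamma$, and define
\[
B_\star=\frac1\gamma\max_{0\leq w\leq1}\log\Big[(1-w+wm)\big(1-w+wm^{-\beta}\big)^{1/\beta}\Big]\geq0 .
\]
Taking $w=\vartheta$ for the lower bound, we get
\begin{equation}
\label{Bstar}
\frac{\log m}\gamma-\delta_0-\frac1b\log\Big(1+\frac b\gamma\Big)\leq B_\star\leq\frac{\log m}\gamma .
\end{equation}

\begin{theorem}
\label{t:averse}
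Let $\gamma,a,b,\ve>0$ and $m>1$, and let $I\supseteq[\delta_0-2/b-(\log m)/\gamma,\ \delta_0+2/b]$. There exist $T$, $N^*$, a cost $\ell$, three regimes with volumes in $[1,m]$ and a constant generator, an inventory $n$ and a belief $\pi\in\Delta^\circ$ such that, at time $0$ and at both inventories $n$ and $n+1$:
\begin{enumerate}
\item[(i)] the full information spreads of all three regimes are within $\ve$ of $\delta_0$;
\item[(ii)] at the belief $\pi$, the discount is within $\ve$ of $B_\star$, and both optimal spreads are within $\ve$ of $\delta_0-B_\star$.
\end{enumerate}
\end{theorem}

By (\ref{Bstar}), $B_\star\to(\log m)/\gamma$ as $b\to\infty$. Hence the constant $(\log m)/\gamma$ in Theorem \ref{t:sign} and Corollary \ref{c:roundtrip} is the best possible for every $\gamma>0$ and $m>1$.

The idea is to make the MM choose between keeping a large position and selling it down. The right choice depends on a difference in future volume that matters for her profit, but is too small to be detected in the order flow. A brief initial regime then makes one early order decisive. We first solve the problem with two such volumes, up to a vanishing error.

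For $p\in(0,\infty)^k$, put $\cE(n,p)=\inf_\alpha\sum_ip_i\E^\alpha_i[e^{-\gamma G}]$, starting at time $0$ with inventory $n$. This function is concave and positively homogeneous in $p$, and equals $e^{-\gamma\Theta(0,n,p)}$ on $\Delta^\circ$.

\begin{lemma}
\label{l:two}
Take $Q=0$ and two volumes $1$ and $1+\eta$, and set $\kappa=(1+\eta)/(1+\eta/\vartheta)<1$. Suppose that $Ag\leq Cg$ and that $I$ contains $\delta_0\pm\log(C\kappa^{-\beta})/b$. Let
\[
\omega(j)=(p_1+p_2\kappa^j)^{-\beta},\qquad \Sigma(n)=\sum_{j\geq0}\frac{(cT)^j}{j!}\,(A^jg)(n)\,\omega(j).
\]
Then
\[
\Big|\log\cE(n,p)+\frac1\beta\log\Sigma(n)\Big|\leq C_1\big(\eta\sqrt T+\eta^2T\big),
\]
where $C_1$ depends only on $a$, $b$, $\gamma$ and $\delta_*$.
\end{lemma}

\begin{proof}
Fix a strategy, and let $\Prob_1,\Prob_2$ be its laws in the two regimes. Let $\widetilde\Prob$ be its law when the volume is $\vartheta$, so that an active side has intensity $v^\pm=\vartheta\varphi(\delta^\pm)=ce^{-b(\delta^\pm-\delta_0)}$. Write $J=J_T$ and $X=X_T$. By Girsanov's theorem,
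\[
\frac{d\widetilde\Prob}{d\Prob_1}=\vartheta^Je^{(1-\vartheta)X},\qquad \frac{d\Prob_2}{d\Prob_1}=\kappa^JZ,\qquad Z:=(1+\eta/\vartheta)^Je^{-\eta X},\qquad\widetilde\E[Z]=1 .
\]
We have
\[
\log Z=\log(1+\eta/\vartheta)\,(J-\vartheta X)-\big(\eta-\vartheta\log(1+\eta/\vartheta)\big)X .
\]
Since $X\leq2\varphi(\delta_*)T$ and $\widetilde\E[(J-\vartheta X)^2]=\vartheta\widetilde\E[X]$, it follows that
\begin{equation}
\label{logZ}
\widetilde\E|\log Z|\leq C_1(\eta\sqrt T+\eta^2T).
\end{equation}

Next define
\[
H=bG+\log\omega(J)-\log\Sigma(n)+\beta\log\frac{d\widetilde\Prob}{d\Prob_1}.
\]
Solving for $G$ gives
\begin{equation}
\label{change}
p_1\E_1[e^{-\gamma G}]+p_2\E_2[e^{-\gamma G}]=\Sigma(n)^{-1/\beta}\ \widetilde\E\left[\frac{p_1+p_2\kappa^JZ}{p_1+p_2\kappa^J}\,e^{-H/\beta}\right].
\end{equation}
The fraction lies between $1$ and $Z$.

To compute $H$, we add the number of orders to the state. The function
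\[
\phi(t,n',j)=\sum_{r\geq0}\frac{(c(T-t))^r}{r!}\,(A^rg)(n')\,\omega(j+r)
\]
solves $\partial_t\phi(t,n',j)+c\sum_\pm\phi(t,n'\mp1,j+1)=0$, with $\phi(0,n,0)=\Sigma(n)$ and $\phi(T,n',j)=g(n')\omega(j)$. Put
\[
\bar v^\pm_t=c\,\frac{\phi(t,N_{t^-}\mp1,J_{t^-}+1)}{\phi(t,N_{t^-},J_{t^-})} .
\]
Expand $\log\phi(t,N_t,J_t)$ along the path, and use $\beta\log(d\widetilde\Prob/d\Prob_1)=-b\delta_0J+\vartheta X$. This yields
\[
H=\int_0^T\sum_\pm\Big(\log\frac{\bar v^\pm}{v^\pm}\,dN^\pm-(\bar v^\pm-v^\pm)\,dt\Big).
\]
Since $v\log(\bar v/v)\leq\bar v-v$, we have $\widetilde\E[H]\leq0$. By Jensen's inequality, the expectation in (\ref{change}) is at least $\exp(-\widetilde\E|\log Z|)$, for every strategy.

Conversely, $1\leq\omega(j+1)/\omega(j)\leq\kappa^{-\beta}$, so $\bar v^\pm/c\in[1/C,C\kappa^{-\beta}]$. The strategy with $v^\pm=\bar v^\pm$ therefore takes values in $I$. It has $H=0$, so the expectation in (\ref{change}) is at most
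\[
1+\widetilde\E[(Z-1)^+]=1+\widetilde\E[(1-Z)^+]\leq1+\widetilde\E|\log Z| .
\]
We conclude by (\ref{logZ}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:averse}]
\emph{Step 1: two regimes.} Fix $0<y\leq1$. We will let $T\to\infty$ with
\[
\eta=T^{-3/4},\qquad K=cT,\qquad j_*=K(1+\cosh y),\qquad\chi=\kappa^{-\beta},\qquad n_T=\lceil T^2\rceil,\qquad N^*=2n_T .
\]
Then $\log\kappa\sim-\eta/\beta$ and $\chi\to1$. Define $\ell$ through
\[
g(n)=g_0\big(R+e^{-y(|n|-n_T)}\big),\qquad R=\chi^{j_*}e^{2K(\cosh y-\chi)},
\]
with $g_0$ chosen so that $g(0)=1$. This cost is even, increasing in $|n|$ and zero at $0$. Moreover $Ag\leq(2\cosh y)\,g$, and $\log(2\cosh1)<2$. So (\ref{linear}) and Lemma \ref{l:two} apply for large $T$, and the error in the lemma tends to zero.

Fix $l\in\mathbb Z$. Summing over walks of $j$ steps gives
\begin{equation}
\label{walks}
(A^jg)(n_T+l)\leq g_0\,2^j\big(R+e^{-yl}\cosh^jy\big),\quad\text{with equality if }j\leq n_T-|l| .
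\end{equation}
Apply the lemma with the weights $(p_1,\kappa^{-j_*}p_2)$, where $p_1,p_2>0$ are fixed. Then
\[
\omega(j)=(p_1+p_2\kappa^{j-j_*})^{-\beta}=\chi^{j-j_*}(p_1\kappa^{j_*-j}+p_2)^{-\beta}.
\]
Let $P$ and $P'$ be Poisson variables with means $2K\cosh y$ and $2K\chi$. They exceed $n_T-|l|$ with vanishing probability, so (\ref{walks}) and the choice of $R$ give
\[
\frac{\Sigma(n_T+l)}{g_0e^{2K\cosh y}}=e^{-yl}\,\E\big[(p_1+p_2\kappa^{P-j_*})^{-\beta}\big]+\E\big[(p_1\kappa^{j_*-P'}+p_2)^{-\beta}\big]+o(1).
\]
Both $(P-j_*)/K$ and $(j_*-P')/K$ tend to $\cosh y-1>0$ in probability, and $K\log\kappa\to-\infty$. By bounded convergence, the right-hand side tends to $e^{-yl}p_1^{-\beta}+p_2^{-\beta}$.

In the same way, (\ref{linear}) and (\ref{walks}) give, for $i=1,2$,
\[
e^{b\Theta_i(0,n_T+l)}=(1+o(1))\,g_0\big(Re^{2Km_i}+e^{-yl}e^{2Km_i\cosh y}\big).
\]
Hence the full information spreads at $(0,n_T+l)$ are within $y/b+o(1)$ of $\delta_0$.

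\emph{Step 2: a third regime.} Add a regime of volume $m_3=m$ that jumps to regime $2$ at a constant rate $q_T$. There are no other transitions. For fixed $T$, the quantities $\E^\alpha_2[e^{-\gamma G}]$ are bounded away from zero. By Lemma \ref{l:approx}, we can take $q_T$ so large that, for all strategies and initial inventories,
\[
\big|\log\E^\alpha_3[e^{-\gamma G}]-\log\E^\alpha_2[e^{-\gamma G}]\big|\leq\frac1T\quad\text{and}\quad|\Theta_3(0,\cdot)-\Theta_2(0,\cdot)|\leq\frac1T .
\]
This gives (i) when $y/b<\ve$ and $T$ is large. Put $L_T=\operatorname{diag}(1,\kappa^{-j_*},\kappa^{-j_*})$. By Step 1 there are constants $c_T>0$ such that, for all $l$ and all $p\in(0,\infty)^3$,
\begin{equation}
\label{limitE}
c_T\,\cE(n_T+l,L_Tp)\ \longrightarrow\ f_l(p):=\big(e^{-yl}p_1^{-\beta}+(p_2+p_3)^{-\beta}\big)^{-1/\beta}.
\end{equation}

\emph{Step 3: the spreads.} Fix $p$, let $\pi\in\Delta^\circ$ be proportional to $L_Tp$, and let $z$ be a tangent at $(0,n_T+l,\pi)$. The vector $\xi=(1-\gamma z_i)_i$ is a supergradient of $\cE(n_T+l,\cdot)$ at $L_Tp$. With $M_T=\operatorname{diag}(1,1+\eta,m)$, formula (\ref{discount}) reads
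\[
e^{\gamma B}=\frac{\xi\cdot M_TL_Tp}{\cE(n_T+l,M_TL_Tp)},\qquad e^{\gamma d^\pm}=\frac{\xi\cdot M_TL_Tp}{\cE(n_T+l\mp1,M_TL_Tp)} .
\]
The matrices $M_T$ and $L_T$ commute, and $M_T\to M=\operatorname{diag}(1,1,m)$. By concavity, (\ref{limitE}) holds locally uniformly. By convergence of tangents, $c_TL_T\xi\to\nabla f_l(p)$. Therefore
\[
e^{\gamma B}\to\frac{\nabla f_l(p)\cdot Mp}{f_l(Mp)},\qquad e^{\gamma d^\pm}\to\frac{\nabla f_l(p)\cdot Mp}{f_{l\mp1}(Mp)} .
\]
Now take $l\in\{0,1\}$, and let $y\to0$ and $p_2\to0$ with $p_1,p_3$ fixed. All these limits tend to
\[
(1-w+wm)\big(1-w+wm^{-\beta}\big)^{1/\beta},\qquad w=\frac{p_3^{-\beta}}{p_1^{-\beta}+p_3^{-\beta}} .
\]
Every $w\in(0,1)$ arises in this way. We choose $p_1,p_3$ first, then $y$ and $p_2$ small, and then $T$ large, so that $B$ and $d^\pm$ are within $\ve$ of $B_\star$. Since $\delta_0-B_\star\in I$, this proves (ii).
\end{proof}

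\subsection{The risk-neutral case}

For $\gamma=0$ we have $\delta_0=1/b$ and $c=a/e$. Here no analogue of Theorem \ref{t:sign}(ii) holds, even for quadratic costs and $m$ close to $1$.

\begin{theorem}
\label{t:neutral}
Let $\gamma=0$, $a,b,\ve>0$, $m>1$ and $I\supseteq[0,2/b]$. There exist $T$, $N^*$, a quadratic cost $\ell$, three regimes with volumes $1,1,m$ and a continuous time-dependent generator, an inventory $n$ and a belief $\pi\in\Delta^\circ$ such that, at time $0$ and inventory $n$:
\begin{enumerate}
\item[(i)] the full information spreads of all three regimes are within $\ve$ of $1/b$;
\item[(ii)] at the belief $\pi$, we have $B\geq1/\ve$, and the optimal spreads are $\delta^-=\delta^+=\delta_*$.
\end{enumerate}
\end{theorem}

\begin{proof}
Use (\ref{quadratic}) with $\lambda\nu<\min(1/16,b\ve/2)$. Then $\log C<1$, so (\ref{linear}) applies.

\emph{Step 1: two scenarios.} In scenario $i\in\{1,2\}$ the volume is $1$ before time $T/2$ and $k_i$ afterwards, where $k_1=1$ and $k_2=m$. Let $\Theta^\circ(n,\rho)$ be the value at time $0$ when scenario $2$ has probability $\rho$.

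At unit volume, the largest rate of revenue compatible with a net selling rate $w$ is
\[
\cR(w)=\max\Big\{\frac{u^+}b\log\frac a{u^+}+\frac{u^-}b\log\frac a{u^-}:\ u^\pm\geq0,\ u^+-u^-=w\Big\}.
\]
Writing $w=2c\sinh y$, the maximum is attained at the spreads $(1\mp y)/b$, and $\cR'(w)=-y/b$. In particular $\cR$ is strictly concave. Define
\[
f_i(w)=\max_{w'}\Big\{\frac12\cR(w)+\frac{k_i}2\cR(w')-\frac\lambda b\Big(\nu-\frac w2-\frac{k_iw'}2\Big)^2\Big\},\qquad v(\rho)=\max_w\big\{(1-\rho)f_1(w)+\rho f_2(w)\big\}.
\]
Each $f_i$ is differentiable and strictly concave. By (\ref{root}), it is maximized at $w_i=2c\sinh y\big((1+k_i)/2\big)\in(0,\nu)$, and $w_1\neq w_2$. So the maximizer $w(\rho)$ in $v$ is unique and lies between $w_1$ and $w_2$. It is also injective in $\rho$, since $f_1'$ and $f_2'$ have no common zero. It follows that $v$ is differentiable and strictly convex.

We claim that, for every fixed $l$,
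\begin{equation}
\label{fluid}
\Theta^\circ(n_T+l,\rho)/T\to v(\rho).
\end{equation}
For the upper bound, take any strategy. Let $w$ be the mean of its net selling rate, averaged over $[0,T/2]$. This is the same in both scenarios. Let $w'_i$ be the corresponding mean per unit volume over $[T/2,T]$ in scenario $i$. By Jensen's inequality,
\[
\E_i[G]\leq\frac T2\cR(w)+\frac{k_iT}2\cR(w'_i)-\frac\lambda{bT}\Big(n_T+l-\frac{Tw}2-\frac{k_iTw_i'}2\Big)^2\leq Tf_i(w)+O(1),
\]
uniformly in the strategy.

For the lower bound, quote the constant spreads associated with $w(\rho)$ until time $T/2+\sqrt T$. The number of orders after $T/2$ then identifies the scenario with probability tending to one. From then on, quote the constant spreads associated with the best $w'$ for that scenario. The first order conditions show that both phases use values $y\in(0,2\lambda\nu)$, so these spreads lie in $I$. They also show that the limiting path of $N/T$ stays in $(0,\nu]$, so the inventory limits are reached with vanishing probability. The variables $G/T$ are bounded in $L^2$, and the law of large numbers gives (\ref{fluid}).

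\emph{Step 2: three regimes.} Take $m_1=m_2=1$ and $m_3=m$, with only the transition rates
\[
q^{32}_t=q\,(T/2-t)^+,\qquad q^{23}_t=q\,(t-T/2)^+ .
\]
From regime $1$ the volume follows scenario $1$. From regimes $2$ and $3$ it converges to scenario $2$ as $q\to\infty$, in the sense of Lemma \ref{l:approx}. Choose $q=q_T$ so that all the errors in that lemma are at most $1/T$. Then (i) holds at $n=n_T$ for large $T$, by Lemma \ref{l:quadratic} and the bound $y(\bar m)<2\lambda\nu<b\ve$.

Fix any $\pi\in\Delta^\circ$, and put $\rho=\pi_2+\pi_3$ and $\rho^\sharp=\ps_2+\ps_3>\rho$. By (\ref{fluid}), $\Theta(0,n_T+l,\pi')/T\to v(\pi'_2+\pi'_3)$ for all $\pi'$ and $l$. By convergence of tangents, $B/T$ and $d^\pm/T$ all tend to
\[
v(\rho^\sharp)-v(\rho)-v'(\rho)(\rho^\sharp-\rho)>0 .
\]
As $I$ is fixed, (ii) holds for large $T$.
\end{proof}

\begin{remark}
These examples mark the limits of the model and are not meant as typical markets. In both, the informative initial regime is very short, and in Theorem \ref{t:averse} the prior is also very unbalanced. In the next section the prior is arbitrary and fixed, and no short-lived regime is needed.
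\end{remark}

\section{An explicit formula for large inventories}
\label{s:formula}

Let $\gamma=0$ and $1=m_1<\dots<m_k=m$ with $k\geq2$, and take the quadratic costs (\ref{quadratic}). For $k=2$ this is the model of \cite[Sect.~5]{CZ} without a running penalty. With $y_i=y(m_i)$ given by (\ref{root}), define
\begin{equation}
\label{D}
\bar y(\pi)=\sum_i\ps_iy_i,\qquad D(\pi)=\log\frac{\sum_i\ps_i\cosh y_i}{\cosh\bar y(\pi)} .
\end{equation}

\begin{theorem}
\label{t:formula}
In this setting, let $I$ be a fixed interval containing $(1\pm3\log C)/b$, where $C=2e^{4\lambda\nu}$. Let $Q=0$, or more generally let $Q$ be a constant generator of size $o(T^{-2})$. As $T\to\infty$, the full information spreads at $(0,n_T)$ in regime $i$ tend to $(1\mp y_i)/b$. For every $\pi\in\Delta^\circ$, the discount and the optimal spreads at $(0,n_T,\pi)$ satisfy
\[
B\to\frac{D(\pi)}b,\qquad \delta^\pm\to\frac{1\mp\bar y(\pi)-D(\pi)}b .
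\]
\end{theorem}

In the limit, the MM averages the full information spreads under her post-trade belief, and then subtracts the same amount on both sides.

\begin{proof}
Conditionally on the path of $Y$, the expected gain of any strategy is $O(T)$. A generator of size $o(T^{-2})$ therefore changes $\Theta$ and $\Theta_i$ by $o(1)$, uniformly. We will deduce all the conclusions from limits of these values, so we may take $Q=0$. The full information statement is then Lemma \ref{l:quadratic}.

\emph{Step 1: the loss against full information.} Let $u^\pm_i(t,n)$ be the value of $\varphi$ at the full information spread of regime $i$. By (\ref{linear}), $u^\pm_i\in[c/C,cC]$. For a given strategy, put $u^\pm_t=\varphi(\delta^\pm_t)$. It\^o's formula for $\Theta_i(t,N_t)$ gives
\[
b\big(\Theta_i(0,n)-\E_i[G]\big)=\E_i\int_0^Tm_i\sum_\pm\Big(u^\pm\log\frac{u^\pm}{u_i^\pm}-u^\pm+u_i^\pm\Big)dt .
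\]
Introduce the following functions of $(t,n,\pi)$:
\[
\bar u^\pm=\prod_i(u_i^\pm)^{\ps_i},\qquad\bar u=\sum_\pm\bar u^\pm,\qquad\tilde u=\sum_\pm\sum_i\ps_iu_i^\pm,\qquad D_T=\log\frac{\tilde u}{\bar u}\in[0,2\log C].
\]
Write $u=\sum_\pm u^\pm$. Average over $i$, condition on the observations, and apply the log-sum inequality. This gives
\begin{equation}
\label{regret}
\begin{split}
b\sum_i\pi_i\big(\Theta_i(0,n)-\E_i[G]\big)&=\E\int_0^T\hm(\Pi_t)\Big(\sum_\pm u^\pm\log\frac{u^\pm}{\bar u^\pm}-u+\tilde u\Big)dt\\
&\geq\E\int_0^T\hm(\Pi_t)\Big(uD_T+u\log\frac u{\tilde u}-u+\tilde u\Big)dt\\
&\geq\E\int_0^T\hm(\Pi_t)\,D_T(t,N_t,\Pi_t)\,dX_t .
\end{split}
\end{equation}
Equality holds for the feedback $u^\pm=\bar u^\pm\tilde u/\bar u$. This feedback takes values in $[c/C,cC^3]$, so its spreads lie in $I$. It is Lipschitz in $\pi$, so (\ref{filter}) has a unique solution under it. Hence it defines an admissible strategy.

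\emph{Step 2: the limit does not depend on the strategy.} Extend any strategy beyond $T$ by constant spreads. At least one side is always active, so $X_t\geq\varphi(\delta^*)t$. In regime $i$, the compensator of $J$ is $m_iX$. By the time change theorem \cite[Chpt.~II]{B}, $J_t=P_{X_t}$ for a Poisson process $P$ of rate $m_i$. Thus $\Pi_t=\Pi^\circ_{X_t}$, where
\[
\Pi^\circ_{s,i}\propto\pi_i\,m_i^{P_s}e^{-m_is}.
\]
The law of $\Pi^\circ$ is the same for all strategies. Summing over the values of $P_s$ gives
\begin{equation}
\label{hellinger}
\E\sqrt{\Pi^\circ_{s,i}\Pi^\circ_{s,j}}=\sqrt{\pi_i\pi_j}\,\exp\Big(-\frac s2\big(\sqrt{m_i}-\sqrt{m_j}\big)^2\Big).
\end{equation}

The functions $D$ and $D_T(t,n,\cdot)$ vanish at the vertices of $\Delta$, and are Lipschitz uniformly in $T$, $t$ and $n$. So they are bounded by a fixed multiple of $1-\max_i\pi_i\leq\sum_{i\neq j}\sqrt{\pi_i\pi_j}$. By (\ref{hellinger}),
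\[
F(\pi):=\E\int_0^\infty(\hm D)(\Pi^\circ_s)\,ds=\E\int_0^\infty(\hm D)(\Pi_t)\,dX_t
\]
is finite and continuous. For the same reason, the times $t>t_0$ contribute an amount exponentially small in $t_0$, both to this integral and to the last one in (\ref{regret}). This bound is uniform in $T$ and in the strategy.

Now start from the inventory $n_T+l$. For fixed $t$ and $l'$, Lemma \ref{l:quadratic} gives $u^\pm_i(t,n_T+l')\to ce^{\pm y_i}$. Hence $D_T(t,n_T+l',\cdot)\to D$ uniformly on $\Delta$. The number of orders on $[0,t_0]$ is dominated by a fixed Poisson variable. By dominated convergence on $[0,t_0]$ and the tail bound, the last line of (\ref{regret}) tends to $F(\pi)$, uniformly in the strategy. Since equality in (\ref{regret}) is attained,
\begin{equation}
\label{limitTheta}
b\,\Theta(0,n_T+l,\pi)-b\sum_i\pi_i\Theta_i(0,n_T)\ \longrightarrow\ -l\sum_i\pi_iy_i-F(\pi).
\end{equation}

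\emph{Step 3: the tangents of the limit.} By (\ref{limitTheta}), $-F$ is convex. For $s\in\mathbb R$ put $\varsigma(s)=\sum_i\pi_ie^{-m_is}$ and $\pi_i(s)=\pi_ie^{-m_is}/\varsigma(s)$. This is the path of $\Pi^\circ$ without orders, and $\pi'(0)=\hm(\pi)(\pi-\ps)$. Conditioning on the first jump of $P$ gives, for $s_0<s_1$,
\[
\varsigma(s_0)F(\pi(s_0))=\varsigma(s_1)F(\pi(s_1))+\int_{s_0}^{s_1}\varsigma(s)\,\hm(\pi(s))\Big(D(\pi(s))+F\big(\pi(s)^\sharp\big)\Big)ds .
\]
So $s\mapsto F(\pi(s))$ is continuously differentiable, with derivative $\hm(\pi)\big(F(\pi)-F(\ps)-D(\pi)\big)$ at $0$.

If $\xi$ is a tangent of $-F$ at $\pi$, then $F(\pi(s))+\xi\cdot\pi(s)$ attains its maximum, zero, at $s=0$. Differentiating gives
\[
\xi\cdot\ps=-F(\ps)-D(\pi).
\]
We now apply convergence of tangents to (\ref{limitTheta}) with $l=0$, and use (\ref{limitTheta}) at $\ps$ with $l=0,\mp1$. Substituting in (\ref{discount}), we obtain $bB\to D(\pi)$ and $bd^\pm\to\pm\bar y(\pi)+D(\pi)$. Both $\bar y$ and $D$ lie in $[0,\log C]$, so the limiting spreads are interior to $I$.
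\end{proof}

The limiting bid-ask spread is $2/b$ under full information, in every regime. Under partial information it is $(2/b)(1-D(\pi))$. It remains to find the range of $D$.

Recall that \emph{Specht's ratio} $\mathsf S(m)$ is the largest quotient of the arithmetic mean by the geometric mean, over all weighted families of numbers in $[1,m]$ \cite{Sp}. It is strictly increasing in $m$, and
\[
\log\mathsf S(m)=\tau-1-\log\tau,\qquad\tau=\frac{m\log m}{m-1}.
\]
Let $m_0\approx19.84$ be the solution of $\mathsf S(m_0)=e$.

\begin{corollary}
\label{c:specht}
In Theorem \ref{t:formula} we have $0<D(\pi)<\log\mathsf S(m)$, and the supremum of $D(\pi)$ over $\lambda$, $\nu$ and $\pi$ is $\log\mathsf S(m)$. In particular, the limiting bid exceeds the limiting ask for some $\lambda$, $\nu$ and $\pi$ if and only if $m>m_0$.
\end{corollary}

\begin{proof}
By (\ref{root}), $y_i$ is strictly decreasing in $i$, while $m_i\sinh y_i$ is strictly increasing. The first fact and the strict convexity of $\cosh$ give $D>0$. Since $e^{-y}\sinh y$ is increasing, the two facts also give
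\[
e^{y_1-y_k}<\frac{\sinh y_1}{\sinh y_k}<m .
\]
Hence $\sum_i\ps_ie^{\pm y_i}<\mathsf S(m)\,e^{\pm\bar y}$. Adding these two inequalities gives $D<\log\mathsf S(m)$.

Now let $\lambda\to\infty$ and then $\nu\to\infty$. Then $y_i=\log(\nu/(cm_i))+o(1)$, and
\[
D(\pi)\to\log\sum_i\frac{\ps_i}{m_i}-\sum_i\ps_i\log\frac1{m_i}=\sum_i\ps_i\log\frac{\ps_i}{\pi_i}.
\]
The middle expression is the logarithm of the quotient of the two means of the numbers $1/m_i$. The weights $\ps$ range over all of $\Delta^\circ$, and Specht's ratio is attained by weights carried by the two extreme numbers. So the supremum is $\log\mathsf S(m)$.
\end{proof}

The proof shows that, when liquidation is urgent, the discount is $1/b$ times the relative entropy of the belief after an order with respect to the belief before it. For $m=2$, $5$, $10$ and $50$, the bid-ask spread narrows by up to about $6\%$, $31\%$, $62\%$ and $161\%$. Crossed quotes are not arbitraged in this model, because the two sides receive their orders separately. In practice they would have to be excluded by a constraint, which the limiting full information spread $2/b$ gives no reason to impose.

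\begin{remark}
The threshold $m_0$ is exact for the limit in Theorem \ref{t:formula}. Above it, the quotes cross at all sufficiently long finite horizons, for suitable $\lambda$, $\nu$ and $\pi$. We do not know whether they can cross at a finite horizon when $m\leq m_0$, with two regimes and convex costs. We also do not know whether $B_\star$ is the largest possible discount for a fixed $b$. By (\ref{Bstar}) and Theorem \ref{t:sign}, it falls short by at most an amount that does not depend on $m$.
\end{remark}

\appendix
\section{Additional proofs}
\label{appendix}

\begin{proof}[\textbf{Proof of Proposition \ref{p:loss}}]
The function $\Psi(\cdot,n,\cdot)$ is Lipschitz. In $\pi$, this holds because the numbers $\E^\alpha_i[U_\gamma(G)]$ are uniformly bounded. For $t$, condition on the history over $[t,t+h]$. With probability $1-O(h)$, uniformly in the strategy, neither $N$ nor $Y$ jumps, and the continuation is a strategy started from $(t+h,n)$ in the same regime. Spreads, intensities and inventory are bounded. So the complementary event, and the price changes and penalty on $[t,t+h]$, each alter the expected utility by $O(h)$.

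Hence (\ref{HJB}) holds almost everywhere. Clarke's generalized gradient is the convex hull of the limits of nearby gradients \cite[Thm.~2.5.1]{Cl}. We write its elements as pairs $(\xi,z)$, where $\xi$ is the time component and $z$ is normalized by $z\cdot\pi=\Psi$. Limits and convex combinations of tangents are tangents. Also, the right-hand side of (\ref{HJB}) is continuous, and convex in $(\Psi_t,z)$. So for every such pair, $z$ is a tangent, and the right-hand side of (\ref{HJB}) with $\xi$ in place of $\Psi_t$ is at most zero.

Between orders, the path $\Pi$ is Lipschitz and stays in $\Delta^\circ$. By the chain rule for Lipschitz functions, for almost every $u$ there is a pair as above with
\[
\frac d{du}\Psi(u,N_u,\Pi_u)=\xi+z\cdot\dot\Pi_u .
\]
Apply It\^o's formula to $U_\gamma(G_u)+e^{-\gamma G_u}\Psi(u,N_u,\Pi_u)$. By (\ref{filter}), its drift is $e^{-\gamma G_u}$ times the right-hand side of (\ref{HJB}), with $\xi$ in place of $\Psi_t$ and $h^\pm(\delta^\pm_u,z)$ in place of the maxima. The drift is therefore at most $-e^{-\gamma G_u}\Gamma$. The local martingale part is a martingale, since $\sup_u|G_u|$ has all exponential moments. The process starts at $\Psi(t,n,\pi)$ and ends at $U_\gamma(G)$, so taking expectations completes the proof.
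\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{l:quadratic}}]
Write $y=y(\bar m)$ and $s=s_T$. Let $V$ be the random walk started at $n_T+l$ that jumps down at rate $e^y$ and up at rate $e^{-y}$. Let $E$ be the event that it stays in $[-N^*,N^*]$ up to time $s$. Expanding $e^{sA}$ as a sum over paths gives
\[
\psi_s(n_T+l)=e^{2s\cosh y-y(n_T+l)}\,\E\big[e^{yV_s}g(V_s)\one_E\big].
\]
Completing the square,
\[
e^{yV_s}g(V_s)=e^{y^2T/(4\lambda)}\exp\Big(-\frac\lambda T\Big(V_s-\frac{yT}{2\lambda}\Big)^2\Big).
\]
By (\ref{root}), $\E[V_s]=yT/(2\lambda)+O(1)$. By the central limit theorem, $(V_s-yT/(2\lambda))/\sqrt T$ converges in law to a centred normal variable of variance $2c\bar m\cosh y$. The limiting path of $V/T$ decreases from $\nu$ to $y/(2\lambda)>0$, so $\Prob(E)\to1$. Thus $e^{-y^2T/(4\lambda)}\E[e^{yV_s}g(V_s)\one_E]$ has a positive limit that does not depend on $l$, and the claim follows.
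\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{l:approx}}]
Condition on the path of $Y$, which is independent of $(N,W)$ under the reference probability of \cite[Sect.~1.4]{CZ}. Let $L$ be the likelihood ratio of the orders under the volume $m_{Y_t}$ with respect to the volume $\mathsf m(t)$. Under the latter,
\[
\E[(L-1)^2]\leq\exp\Big(2\varphi(\delta_*)\int_0^T\big(m_{Y_t}-\mathsf m(t)\big)^2dt\Big)-1
\]
for every strategy. The right-hand side is bounded and tends to zero in probability. Moreover, $U_\gamma(G)$ is bounded in $L^2$, uniformly in the strategy. The first claim follows from the Cauchy--Schwarz inequality. Once the path of $Y$ is fixed, a full information strategy is an ordinary strategy, so the same estimate gives the second claim.
\end{proof}

\begin{thebibliography}{GLFT13}

\bibitem[AC09]{AC} V.~F. Araman and R.~Caldentey, \emph{Dynamic pricing for nonperishable products with demand learning}, Operations Research \textbf{57} (2009), 1169--1188.

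\bibitem[AS08]{AS} M.~Avellaneda and S.~Stoikov, \emph{High-frequency trading in a limit order book}, Quantitative Finance \textbf{8} (2008), 217--224.

\bibitem[BMS25]{BMS} E.~Barucci, A.~Mathieu and L.~S\'anchez-Betancourt, \emph{Market making with fads, informed, and uninformed traders}, arXiv:2501.03658.

\bibitem[Br\'e81]{B} P.~Br\'emaud, \emph{Point processes and queues: martingale dynamics}, Springer, 1981.

\bibitem[Cla83]{Cl} F.~H. Clarke, \emph{Optimization and nonsmooth analysis}, Wiley, 1983.

\bibitem[CZ19]{CZ} L.~Campi and D.~Zabaljauregui, \emph{Optimal market making under partial information with general intensities}, arXiv:1902.01157.

\bibitem[FVR10]{FVR} V.~F. Farias and B.~Van Roy, \emph{Dynamic pricing with a prior on market response}, Operations Research \textbf{58} (2010), 16--29.

\bibitem[GLFT13]{GLFT} O.~Gu\'eant, C.-A. Lehalle and J.~Fernandez-Tapia, \emph{Dealing with the inventory risk: a solution to the market making problem}, Mathematics and Financial Economics \textbf{7} (2013), 477--507.

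\bibitem[GvR94]{GvR} G.~Gallego and G.~van Ryzin, \emph{Optimal dynamic pricing of inventories with stochastic demand over finite horizons}, Management Science \textbf{40} (1994), 999--1020.

\bibitem[KR10]{KR} G.~Keller and S.~Rady, \emph{Strategic experimentation with Poisson bandits}, Theoretical Economics \textbf{5} (2010), 275--311.

\bibitem[LM93]{LM} J.~C. Leach and A.~N. Madhavan, \emph{Price experimentation and security market structure}, Review of Financial Studies \textbf{6} (1993), 375--404.

\bibitem[ML26]{ML} F.~Moret and F.~Lillo, \emph{Deep learning of robust market making under regime-switching order flow}, arXiv:2609.11614.

\bibitem[MV11]{MV} R.~Mason and J.~V\"alim\"aki, \emph{Learning about the arrival of sales}, Journal of Economic Theory \textbf{146} (2011), 1699--1711.

\bibitem[Roc70]{R} R.~T. Rockafellar, \emph{Convex analysis}, Princeton University Press, 1970.

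\bibitem[Spe60]{Sp} W.~Specht, \emph{Zur Theorie der elementaren Mittel}, Mathematische Zeitschrift \textbf{74} (1960), 91--98.

\bibitem[Zab20]{Z} D.~Zabaljauregui, \emph{Optimal market making under partial information and numerical methods for impulse control games with applications}, Ph.D. thesis, arXiv:2009.06521.

\end{thebibliography}

\end{document}
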